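# No Foregone Conclusions: An Axiomatic Characterization of the Most Expected Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Most Expected Winner (MEW) extends a positional scoring rule to partial orders by assuming that all completions of a ballot are equally likely. We derive this interpretation from axioms that do not mention probability. Consider anonymous elections with any number of voters, in which every partial order is an admissible ballot. For every positional scoring rule and every number of candidates, MEW is the only extension that satisfies neutrality, reinforcement and *reflection*. Reflection requires that, when a voter is asked for one more comparison, some division of answers in a replicated electorate leaves the set of winners unchanged.

We also study per-ballot scores without neutrality. Under Borda with at least four candidates, a strict form of reflection forces the scores to be posterior expectations under a single prior over rankings. With three candidates this conclusion fails.

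## 1 Introduction

A positional scoring rule says how many points a ranking gives to each candidate. It does not say what to do with a partial order. Ping and Stoyanovich [12] proposed to draw a uniformly random completion of each ballot and to elect the candidates of highest expected score, the *Most Expected Winners* (MEW). They showed that these candidates also minimize expected regret and win a meta-election among all possible worlds.

Both justifications take the uniform distribution as given. The choice is costly, because it makes scores #P-hard to compute even under plurality [12]. Cheaper extensions are easy to invent, so we ask: *is there a reason to use MEW that does not presuppose a distribution over completions?* The following example shows what can go wrong with a cheaper extension.

**Example 1.** Extend plurality by dividing each ballot's point equally among its undominated candidates. There are three candidates and fourteen voters. One voter ranks $a$ first, one ranks $b$ first, and twelve submit blank ballots. The scores of $a,b,c$ are $5,5,4$, so the winners are $\{a,b\}$.

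Now ask the twelve voters to compare $a$ with $b$. Whatever they answer, $c$ receives 6 points while $a$ and $b$ share 8. We know before asking that the result $\{a,b\}$ will be overturned.

MEW also starts from $5,5,4$. It gives $2/3$ to $a$ and $1/3$ to $c$ on the ballot $\{a\succ b\}$, so an even division of answers preserves the result.

Our reflection axiom excludes such foregone conclusions. It does not prescribe how the answers divide, and it assumes no relation between the divisions for different questions.

**Contributions and Roadmap.** Section 2 discusses related work, and Section 3 fixes notation.

Sections 4 and 5 contain our *first contribution: a characterization of MEW*. On the domain of all partial orders, it is the only neutral, reinforcing and reflective extension of a given positional scoring rule (Theorem 1).

Section 6 contains our *second contribution: a characterization of combined voting profiles under Borda*. With at least four candidates, the Borda scores that satisfy a strict form of reflection are exactly those obtained by conditioning a prior of full support on the ballot (Theorem 3).

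Section 7 shows that no axiom is redundant when there are at least three candidates, and records a computational consequence. Section 8 concludes.

## 2 Related Work

*Winner semantics.* Possible and necessary winners [10] quantify over the completions of a profile. Winning probabilities [3] and MEW [12] average over them. We know of no earlier axiomatic derivation of MEW on general partial orders.

*Axioms for scoring rules.* Smith [14] and Young [17] characterized scoring rules on rankings, and Myerson [11] extended their approach to arbitrary ballots. Endriss and Fioravanti [7] apply it to partial orders and characterize classes of extensions of plurality and anti-plurality. Cullinan, Hsiao and Polett [6] characterize a partial Borda count, which is computed directly from the reported comparisons and differs from MEW. See Ackerman et al. [1] for earlier methods of scoring partial orders. Terzopoulou and Endriss [15] characterize several versions of Borda on top-truncated ballots, including the one that averages the unassigned scores. These results either leave the scores of incomplete ballots free or concern particular rules. Theorem 1 determines the scores of all partial orders under all positional rules. The cancellation argument in Lemma 1 follows this literature.

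*Averaging axioms.* We borrow the name *reflection* from van Fraassen's principle that present opinion should lie within the range of foreseeable future opinions [16]. Billot et al. [4], Ahn, Echenique and Saito [2], and Hamze Bajgiran and Owhadi [8] derive weights from the requirement that the value of a union lie between the values of its parts. In the form of [8], a map on all nonempty finite subsets is a positively weighted mean if it satisfies the strict requirement and its range is not collinear. We use their idea of locating a value at the intersection of two lines.

Their theorems do not apply here, because most sets of rankings are not the completions of any ballot. Example 2 shows that the conclusion can fail on our domain. Moreover, under rules such as plurality, all completions of a complicated ballot may have scores on one line. Most of our proof concerns these ballots.

## 3 Preliminaries

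### 3.1 Preferences

Let $C$ be a set of $m$ candidates. A *ballot* $P$ is a strict partial order $\succ$ on $C$, and $\Omega(P)$ is its set of completions. We write $D(x)=\{y:x\succ y\}$ for the descendants of $x$. A *refinement* of $P$ is a ballot that contains $P$.

For incomparable $a,b$, let $P[ab]$ be the transitive closure of $P\cup\{a\succ b\}$. The *children* $P[ab]$ and $P[ba]$ form a *split* of $P$, and their completions partition $\Omega(P)$. We use two standard facts: $\Omega(P)$ is connected under swaps of adjacent candidates, and every completion of an induced suborder extends to a completion of $P$.

A nonempty set $M\subseteq C$ is a *module* if every other candidate is above all of $M$, below all of $M$, or incomparable with all of $M$. Replacing the order inside $M$ by any partial order $R$ gives a ballot $P\langle R\rangle$. For $a,b\in M$ incomparable in $R$, we have $P\langle R\rangle[ab]=P\langle R[ab]\rangle$. A ballot is an *ordinal sum* if $C$ divides into two nonempty parts, one entirely above the other.

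### 3.2 Voting and Winners

A *positional scoring rule* is a vector $r$ with $r_1\ge\dots\ge r_m$ and $r_1>r_m$. An index $k$ with $r_k>r_{k+1}$ is a *drop*. The score vector $s(\tau)\in\mathbb R^C$ of a ranking $\tau$ gives $r_i$ to the candidate at rank $i$. The *score vectors of $P$* are the distinct vectors $s(\tau)$ with $\tau\in\Omega(P)$. Put

$$\mu(P)=\frac1{|\Omega(P)|}\sum_{\tau\in\Omega(P)}s(\tau).$$

A *profile* is a finite multiset of ballots, so anonymity is built in. We write $X+Y$ for the union of profiles and $kX$ for $k$ copies of $X$. MEW selects the candidates $c$ that maximize $\sum_{P\in X}\mu_c(P)$.

## 4 Axioms for Winner Interpretations

### 4.1 The Axioms

**Definition 1.** An *interpretation* of $r$ is a map $F$ from profiles to nonempty subsets of $C$ that selects the co-winners under $r$ on every profile of complete rankings. On the empty profile it selects $C$. We consider three axioms.

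- *Neutrality.* $F(\pi X)=\pi F(X)$ for every permutation $\pi$ of $C$.
- *Reinforcement.* If $F(X)\cap F(Y)\neq\emptyset$, then $F(X+Y)=F(X)\cap F(Y)$.
- *Reflection.* For every profile $X$, ballot $P$ and pair $a,b$ incomparable in $P$, there are integers $p,q\ge0$, not both zero, with
$$F(X+P)=F\big((p+q)X+p\,P[ab]+q\,P[ba]\big).$$

**Theorem 1.** *For every $m\ge2$ and every positional scoring rule $r$, MEW is the only interpretation of $r$ that satisfies neutrality, reinforcement and reflection.*

MEW satisfies the first two axioms because it adds up neutral scores. It satisfies the third with $p=|\Omega(P[ab])|$ and $q=|\Omega(P[ba])|$. It remains to prove uniqueness.

### 4.2 Problem Statement

**Definition 2.** A *score map* for $r$ assigns a vector $f(P)\in\mathbb R^C$ to every ballot, with $f(\tau)=s(\tau)$ on rankings. It is *neutral* if $f(\pi P)=\pi f(P)$ for all $\pi$. It is *coherent* if every split has some $\lambda\in[0,1]$ with

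$$f(P)=\lambda f(P[ab])+(1-\lambda)f(P[ba]).$$

It is *strictly coherent* if $\lambda$ can always be taken in $(0,1)$.

**Lemma 1.** *If $F$ satisfies the three axioms, there is a neutral coherent score map $f$ such that $F(X)=\arg\max_c\sum_{P\in X}f_c(P)$ for all $X$.*

Theorem 1 therefore reduces to the following statement.

**Theorem 2.** *For every weakly decreasing vector $r$, the only neutral coherent score map is $\mu$.*

## 5 Uniqueness of Expected Scores

This section gives the steps toward Theorem 2. All proofs are in Appendix A.

We use induction on $m$. The theorem is trivial for constant $r$, which includes $m=1$. Throughout the section we assume it for fewer than $m$ candidates and fix a neutral coherent $f$. The *error* of a ballot is $\varepsilon(P)=f(P)-\mu(P)$, and $P$ is *correct* if its error is zero.

### 5.1 Basic Tools

**Lemma 2.**

(a) *$f(P)$ lies in the convex hull of the score vectors of $P$.*

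(b) *If an automorphism of $P$ exchanges $a$ and $b$, then $f(P)=\frac12(f(P[ab])+f(P[ba]))$.*

(c) *If $P[ab]$ and $P[ba]$ are correct, then $\varepsilon(P)$ is a multiple of $\mu(P)-\mu(P[ab])$.*

(d) *Suppose that $Q$ and $Q[yx]$ are correct, that $\mu_y(Q)>0$, and that $y$ scores 0 in every completion of $Q[xy]$. Then $Q[xy]$ is correct.*

**Lemma 3.**

(a) *If $M$ is a module and $c\notin M$, then $f_c(P\langle R\rangle)$ does not depend on $R$.*

(b) *Every ordinal sum is correct.*

(c) *Under plurality, if $M\ne C$ is a module and $P\langle R\rangle$ is correct for one $R$, then it is correct for all $R$.*

### 5.2 Ballots with at Least Three Score Vectors

Let $S$ be the score vector of a uniformly random completion of $P$. Let $E_{ab}$ be the indicator that $a$ precedes $b$ in it. The next lemma is a form of Shepp's XYZ inequality [13], and we prove it by his change of variables.

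**Lemma 4.** $\operatorname{Cov}(S_a,E_{ab})\ge0$.

**Lemma 5.** *If $P$ has at least three score vectors and all its children are correct, then $P$ is correct.*

### 5.3 Ballots with Two Score Vectors

When $P$ has two score vectors, all its splits lie on one line, and they need not determine $f(P)$. We must also use ballots that $P$ refines. The problem reduces to $k$-approval, in the following setting.

Fix $I\subset C$ with $|I|=k-1$, and let $Z=C\setminus I$. A ballot is *one-seat* if $I$ is within the top $k$ of every completion. Equivalently, every member of $I$ has at least $m-k$ descendants. Refinements of one-seat ballots are one-seat. The remaining point goes to the first member of $Z$. The candidates who can receive it, the *contenders*, are thus the maximal elements of the order on $Z$.

A member of $Z$ is *ordinary* if it is below all of $I$, and *special* otherwise. Only contenders can be special. Under plurality $I=\emptyset$, every ballot is one-seat, and every candidate is ordinary.

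**Lemma 6.** *Let $Q$ be one-seat. Let $x,y\in Z$ be ordinary and incomparable, where $y$ is a contender and $D(y)\subseteq D(x)$. If $Q$ and all its refinements with the same contenders are correct, then $Q[xy]$ is correct.*

**Lemma 7.** *Under plurality, every ballot is correct.*

**Lemma 8.** *Under $k$-approval with $2\le k\le m-3$, every one-seat ballot is correct.*

Reversing all orders and treating $m=4$, $k=2$ directly covers the remaining ballots with two score vectors. Lemma 5 then completes the proof of Theorem 2.

## 6 Combined Voting Profiles

In a combined voting profile [12], a voter has a prior over rankings, which is conditioned on her ballot. If the prior has full support, the resulting expected scores are strictly coherent. Under Borda the converse holds.

**Theorem 3.** *Let $r$ be the Borda rule and let $m\ge4$. For every strictly coherent score map $f$, neutral or not, there is a unique distribution $\mathsf M$ of full support on rankings such that*
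$$f(P)=\mathbb E_{\tau\sim\mathsf M}[\,s(\tau)\mid\tau\in\Omega(P)\,]\quad\text{for all }P.$$

The bound on $m$ cannot be lowered to three.

**Example 2.** For $m=3$ the Borda vectors form a regular hexagon. The ballots correspond to the whole hexagon and to its arcs of one, two or three vertices. Map the blank ballot to the center. Map each arc to the weighted mean of its vertices, with weights that double at each clockwise step.

Splits of arcs are strictly coherent by construction. A split of the blank ballot gives two opposite arcs, whose values are antipodal, so it is strictly coherent too. A prior would have to double at every step around the hexagon, which is impossible.

## 7 Comparing MEW with Other Interpretations

Let $m\ge3$, and let $P$ have just two completions $\tau,\tau'$, which differ by swapping $a,b$ at a drop. Let $X_0$ consist of two copies of $P$ and one copy of every ranking other than $\tau,\tau'$. MEW selects all of $C$ on $X_0$. The next three examples show that each axiom is needed.

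**Example 3 (without neutrality).** Maximize posterior expected score under a rational prior of full support that gives different probabilities to $\tau$ and $\tau'$. This satisfies reinforcement and reflection, and it breaks the tie on $X_0$.

**Example 4 (without reflection).** Give each candidate the score of her best possible rank, which is the upper bound used for pruning in [12]. This is neutral and reinforcing, and it selects $\{a,b\}$ on $X_0$. Each individual winner can survive any further question, by an answer that preserves her best rank. So reflection cannot be weakened to protect one winner at a time.

**Example 5 (without reinforcement).** Follow MEW, with one family of exceptions. For every $P,\tau$ as above, select $C$ on the profile that consists of one copy of $P$ and one copy of each ranking other than $\tau$. MEW has a unique winner there. The new interpretation is neutral. Reflection holds at an exception by completing $P$ to $\tau$. Elsewhere it holds with twice the integers used for MEW, since a profile with even multiplicities is not an exception.

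Theorem 1 also shows that the cost of MEW cannot be avoided while keeping the axioms.

**Corollary 1.** *Under plurality, veto or Borda, let $F$ satisfy the three axioms for every $m$. Computing $F$ on profiles with multiplicities written in binary is #P-hard under Turing reductions.*

## 8 Concluding Remarks

Neutrality, reinforcement and reflection determine how every positional scoring rule extends to partial orders. The resulting scores are those of the uniform distribution over completions.

Our proof uses the whole domain of partial orders, so it says nothing about rules defined only on partial chains or truncated rankings. It would be useful to find the right form of reflection for those domains. We also do not know which rules other than Borda satisfy the conclusion of Theorem 3.

## Appendix A. Proofs

### Proof of Lemma 1

Call $N$ *null* if $F(N)=C$. Reinforcement gives $F(X+N)=F(X)$ for null $N$, and $F(kX)=F(X)$ for $k\ge1$. Put $\bar X=\sum_{\pi\ne\mathrm{id}}\pi X$. By neutrality, $X+\bar X$ is null.

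Write $X\sim Y$ if $F(X+V)=F(Y+V)$ for all profiles $V$. This equivalence is preserved by addition and by relabeling. If $Y+\bar X$ is null, then $X\sim Y$, because
$$F(X+V)=F(X+V+Y+\bar X)=F(Y+V).$$
Applying reflection to the null profile $\bar P+P$ therefore gives
$$(p+q)P\sim p\,P[ab]+q\,P[ba].\tag{1}$$

By induction on $|\Omega(P)|$, there are $k\ge1$ and a profile $Y$ of $k$ complete rankings with $kP\sim Y$. Define $f(P)=s(Y)/k$, where $s(Y)$ is the total score vector.

To see that $f$ is well defined, bring two choices $Y,Y'$ to the same size by replication, so that $Y\sim Y'$. Both $Y+\bar Y$ and $Y'+\bar Y$ are complete and null. Their score vectors are constant and have the same sum. Hence $s(Y)=s(Y')$.

Thus $f$ is a neutral score map, and (1) makes it coherent. Finally, for a suitable $k$, the profile $kX$ is equivalent to a complete profile with score vector $k\sum_{P\in X}f(P)$. Since $F(X)=F(kX)$, the lemma follows. ∎

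### Proof of Lemma 2

(a) Split repeatedly until only rankings remain.

(b) Apply the automorphism to the coherence equation. This exchanges the two children. Average the two equations.

(c) Both $f(P)$ and $\mu(P)$ lie on the segment from $\mu(P[ab])$ to $\mu(P[ba])$, and $\mu(P)$ gives positive weight to both ends.

(d) Write $f(Q)=\lambda f(Q[yx])+(1-\lambda)f(Q[xy])$. By (a), coordinate $y$ reads $\mu_y(Q)=\lambda\mu_y(Q[yx])$. This forces $\lambda=|\Omega(Q[yx])|/|\Omega(Q)|<1$. The map $\mu$ satisfies the same equation with the same $\lambda$, so $f(Q[xy])=\mu(Q[xy])$. ∎

### Proof of Lemma 3

(a) By neutrality the value is the same for all linear $R$. Splitting inside $M$ extends this to all $R$.

(b) The upper part $U$ is a module. By Lemma 2(a), the map $R\mapsto f(P\langle R\rangle)|_U$ is a score map for $(r_1,\dots,r_{|U|})$. It is neutral and coherent, so by induction on $m$ it equals the expected score. The lower part is treated in the same way.

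(c) By (a), the total $t\ge0$ of $f(P\langle R\rangle)$ on $M$ does not depend on $R$. For linear $R$, all of it goes to the top of $M$. So the restriction to $M$ is a neutral coherent score map for $(t,0,\dots,0)$, and by induction it is determined by $t$. The same holds for $\mu$. Hence $P\langle R\rangle$ is correct exactly when $f$ and $\mu$ agree outside $M$. By (a), this condition does not depend on $R$. ∎

### Proof of Lemma 4

We use the continuous FKG inequality [9]: if a density $g$ on $\mathbb R^m$ satisfies $g(y\vee y')g(y\wedge y')\ge g(y)g(y')$, then bounded nondecreasing functions have nonnegative covariance under $g$.

Let $U$ be uniform on $\{u\in[0,1]^C: u_c\ge u_d\text{ whenever }c\succ d\}$. Sorting $U$ in decreasing order gives a uniform completion. Put $Y_a=U_a$, and $Y_c=U_a-U_c$ for $c\ne a$. Then $Y$ is uniform on a polytope defined by bounds on coordinates and on differences of two coordinates. Such a polytope is closed under $\vee$ and $\wedge$, so the inequality applies.

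The rank of $a$ is $1+|\{c\ne a:Y_c<0\}|$, and $E_{ab}$ is the indicator of $Y_b>0$. Thus $S_a$ and $E_{ab}$ are nondecreasing in $Y$. ∎

### Proof of Lemma 5

Suppose that $\varepsilon=\varepsilon(P)\neq0$. For incomparable $a,b$, the vector $\operatorname{Cov}(S,E_{ab})$ is a positive multiple of $\mu(P[ab])-\mu(P)$. Lemma 2(c) gives
$$\operatorname{Cov}(S,E_{ab})=t_{ab}\,\varepsilon,\qquad t_{ab}\ne0.\tag{2}$$
For comparable $a,b$ this covariance is zero.

Call $a$ *active* if $S_a$ is not constant. The sum $\sum_{b\ne a}E_{ab}$ is a strictly decreasing function of the rank of $a$, and $S_a$ is a weakly decreasing one. For active $a$ their covariance is positive, so (2) gives $\varepsilon_a\ne0$.

If $a,b$ are active and incomparable, Lemma 4 gives $t_{ab}\varepsilon_a\ge0\ge t_{ab}\varepsilon_b$. So $\varepsilon_a$ and $\varepsilon_b$ have opposite signs. The active candidates therefore form two chains, $a_1\succ a_2\succ\cdots$ and $b_1\succ b_2\succ\cdots$, according to the sign of $\varepsilon$.

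Fix a drop $k$. An inactive candidate is in the top $k$ always or never. So the number $k'$ of active candidates in the top $k$ is constant. Now $a_i$ is in the top $k$ exactly when at most $k'-i$ members of the other chain precede it. The indicator of this event is either a constant or $E_{a_ib_{k'-i+1}}$. The same reasoning applies to the $b_j$. Since
$$S_c=r_m+\sum_{k<m}(r_k-r_{k+1})\,\mathbf 1[c\text{ is in the top }k],$$
every $S_c$ is an affine function of the indicators $E_{ab}$.

By (2), every column of the covariance matrix of $S$ is then a multiple of $\varepsilon$. Hence the values of $S$ lie on a line. They also lie on the sphere of radius $\|r\|$, so there are at most two of them, a contradiction. ∎

### Proof of Lemma 6

By Lemma 2(d), it suffices to show that $Q[yx]$ is correct. If $x$ is not a contender, then $Q[yx]$ has the same contenders as $Q$, and we are done.

If $x$ is a contender, form $Q'$ from $Q$ by placing $y$ above $D(x)$. This keeps the contenders, so $Q'$ is correct. Also $Q'[yx]=Q[yx]$, and the transposition of $x$ and $y$ is an automorphism of $Q'$. We have $f_x(Q'[yx])=0$. By Lemma 2(b) and neutrality, $f(Q'[yx])$ is therefore obtained from $f(Q')$ by moving the score of $x$ to $y$. The same holds for $\mu$. ∎

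### Proof of Lemma 7

Suppose that some ballot is incorrect. Choose an incorrect $P$ with the largest number $K$ of maximal elements and, subject to that, the most comparable pairs.

**Step 1: structure of $P$.** We have two properties.

(i) *Every module $M\ne C$ that contains a maximal element is an antichain.* Otherwise, erasing the order inside $M$ creates more maximal elements, and Lemma 3(c) makes $P$ correct.

(ii) *No candidate $y$ has exactly one upper cover $x$.* Otherwise, deleting all pairs $z\succ y$ gives a ballot $Q$ with $K+1$ maximal elements and $P=Q[xy]$. Lemma 6 makes $P$ correct.

Let $B$ be the set of non-maximal candidates. Call the maximal elements of $B$ *second-level*. By (ii), each of them is below at least two maximal elements of $P$.

Call a maximal element $a$ *full* if $D(a)=B$, and *short* otherwise. If all were full, neutrality and Lemma 2(a) would make $P$ correct. So a short element exists. It is incomparable with some second-level element, which shows that $K\ge3$.

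**Step 2: short elements have witnesses.** For maximal $a$, call $x$ a *witness* for $a$ if it is incomparable with $a$ and both $P[ax]$ and $P[xa]$ are correct.

Suppose that $x$ is incomparable with $a$ and $D(a)\not\subseteq D(x)$. Placing $x$ above $D(a)$ gives a proper refinement $Q$ with the same maximal elements, and $Q[xa]=P[xa]$. By Lemma 6, $P[xa]$ is correct. Consequently $x$ is a witness in each of these cases:

- $x\in B\setminus D(a)$ and $D(a)\not\subseteq D(x)$. Here $P[ax]$ is a proper refinement with the same maximal elements.
- $x$ is maximal, and neither of $D(a),D(x)$ contains the other. Here the argument applies in both directions.

Assume that a short $a$ has no witness. Take a second-level $x\notin D(a)$ and a maximal $t\succ x$. If $D(a)=\emptyset$, then $C\setminus\{a\}$ is a module containing $t\succ x$, contrary to (i).

Otherwise let $M=\{z:D(a)\subseteq D(z)\}$, which is disjoint from $D(a)$. By the first case, $M$ contains $B\setminus D(a)$, and hence $x$ and $t$. Any $c\notin M\cup D(a)$ is thus maximal. By the second case it satisfies $D(c)\subseteq D(a)$, so it is incomparable with all of $M$. Therefore $M$ is a module, again contrary to (i).

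**Step 3: at most two elements are short.** If $x$ is a witness for $a$, Lemma 2(c) gives
$$\varepsilon(P)=\theta\,\big(\mu(P)-\mu(P[xa])\big),\qquad\theta\ne0.\tag{3}$$
Among the maximal elements $c$ of $P$, the value $\mu_c(P[xa])$ is zero for $c=a$ and positive otherwise. So $\varepsilon_c(P)/\mu_c(P)$ has a strict maximum or a strict minimum at $c=a$. Hence at most two elements are short. As $K\ge3$, the set $T$ of full elements is nonempty.

By (3), $\mu(P[xa])$ is the unique point with zero $a$-coordinate on the line $\mu(P)+\mathbb R\,\varepsilon(P)$. In particular, *it is the same for all witnesses $x$ of $a$.*

**Step 4: some second-level element is below no short element.** Suppose not. Then there are exactly two short elements $b,c$, and $D(b)\cup D(c)=B$. There are second-level elements $x\in D(c)\setminus D(b)$ and $x'\in D(b)\setminus D(c)$. Since $x'\notin D(x)$, Step 2 shows that both $x$ and $c$ are witnesses for $b$. So $\mu(P[xb])=\mu(P[cb])$.

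Take $t\in T$. In $P[xb]$, both $c$ and $t$ have descendant set $B\cup\{b\}$, so $\mu_c=\mu_t$. In $P[cb]$, their descendant sets are $B\cup\{b\}$ and $B$. Exchanging $c$ and $t$ injects the completions that begin with $t$ into those that begin with $c$. The image misses the completions that begin with $c,b$. So $\mu_c>\mu_t$, a contradiction.

**Step 5.** Let $y$ be as in Step 4. Its ancestors are exactly $T$. Fix $t\in T$, and form $P_1$ by placing the rest of the module $T$ above $t$. By Lemma 3(c), $P_1$ is incorrect.

Delete all pairs $z\succ y$ from $P_1$ to get $Q$, so that $P_1=Q[ty]$. The set $T$ is a module of $Q$, and erasing its order leaves $K+1$ maximal elements. So $Q$ is correct by Lemma 3(c).

Exchange the names $t$ and $y$ in $Q[yt]$. The result is $P$ with $y$ placed above all of $B\setminus\{y\}$. This is a proper refinement of $P$, since otherwise $T\cup\{y\}$ would be a module that violates (i). It has $K$ maximal elements, so it is correct, and so is $Q[yt]$. Lemma 2(d) now makes $P_1$ correct, a contradiction. ∎

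### Proof of Lemma 8

We use induction on the number $h$ of pairs $(u,z)\in I\times Z$ with $u\not\succ z$. If $h=0$, the ballot is an ordinal sum. A ballot with one contender has one score vector and is correct.

So let $P$ have at least two contenders, one of which is a special candidate $a$. No member of $Z$ is above a member of $I$, since it would be the only contender. Hence some $u\in I$ is incomparable with $a$. In $P[au]$ the only contender is $a$, and $P[ua]$ has smaller $h$. Both are correct, so Lemma 2(c) gives a number $\theta$ with
$$\varepsilon_a(P)=\theta(\mu_a(P)-1),\qquad \varepsilon_c(P)=\theta\mu_c(P)\quad(c\in Z\setminus\{a\}).\tag{4}$$
The error vanishes on $I$, and $\mu_a(P)<1$. So $P$ is correct as soon as $\varepsilon_a(P)=0$.

Let $b\ne a$ be a contender. In $P[ba]$ the candidate $a$ is not a contender, hence is ordinary. So $P[ba]$ has smaller $h$ and is correct. This has two consequences.

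(A) *If $P$ is correct, so is $P[ab]$.* This is Lemma 2(d).

(B) *If $P[ab]$ is correct and $P$ has a third contender $c$, then $P$ is correct.* Indeed, Lemma 2(c) gives $\varepsilon(P)=\theta'(\mu(P)-\mu(P[ab]))$, where $\mu_b(P[ab])=0<\mu_c(P[ab])$. But (4) requires $\varepsilon_b/\mu_b=\varepsilon_c/\mu_c$ at $P$, so $\theta'=0$.

We now treat all one-seat ballots with the given value of $h$, in three cases.

**Case 1: at least three contenders, at least two of them special.** Apply (4) to two special candidates. A third contender links the two equations, so $\varepsilon_c/\mu_c$ is the same for all contenders. The errors sum to zero, so they vanish.

**Case 2: at least three contenders, with $a$ the only special one.** Let $W$ be any order on $Z\setminus\{a\}$ with at least two maximal elements, and let $J$ be a proper down-set of $W$. Define $P_{W,J}$ by keeping all pairs that involve $I$, using $W$ on $Z\setminus\{a\}$, and keeping $a$ a contender with $D(a)=J$. These ballots include $P$. They are one-seat, have the same $h$, and have at least two contenders.

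We claim that $P_{W,J}$ is correct if and only if $P_{W,\emptyset}$ is. It suffices to remove one element from a nonempty $J$ without affecting correctness.

- Suppose that $J$ contains a maximal element $b$ of $W$. Then $P_{W,J\setminus\{b\}}$ has at least three contenders, and adding $a\succ b$ to it gives $P_{W,J}$. Apply (A) and (B).
- Otherwise take $x$ maximal in $J$, and $b\succ x$ maximal in $W$. Both $P_{W,J}$ and $P_{W,J\setminus\{x\}}$ have at least three contenders. Adding $a\succ b$ to either gives the same ballot. Apply (A) and (B) to each.

In $P_{W,\emptyset}$ the set $Z\setminus\{a\}$ is a module. By Lemma 3(a), applied to $f$ and to $\mu$, the error at $a$ does not depend on $W$. By (4), neither does correctness.

It thus suffices to find one correct $P_{W,J}$. Since $|Z|\ge4$, we can let $W$ consist of two incomparable candidates above a nonempty set $J$. Then $P_{W,J}$ is an ordinal sum with lower part $J$.

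**Case 3: exactly two contenders.** If both are above all non-contenders in $Z$, then $P$ is an ordinal sum. Otherwise, some maximal non-contender $y\in Z$ is below just one contender $x$. Deleting the cover pair $x\succ y$ gives a one-seat ballot $Q$ with three contenders and the same $h$, and $P=Q[xy]$.

By Cases 1 and 2 and the induction hypothesis, $Q$ and its refinements with the same contenders are correct. If $x$ is special, apply (A) to $Q$. If $x$ is ordinary, apply Lemma 6. ∎

### Proof of Theorem 2

By Lemmas 2(a) and 5 and induction on $|\Omega(P)|$, it suffices to treat a ballot $P$ with exactly two score vectors.

Since $\Omega(P)$ is connected under adjacent swaps, the two vectors differ by a swap of candidates $a,b$ at a drop $k$. If $r$ has another drop $j$, all completions have the same top $j$ candidates. Then $P$ is an ordinal sum and is correct. Otherwise, after an affine change of scores, $r$ is $k$-approval and $P$ is one-seat.

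Let $P^{\mathrm{op}}$ denote the reverse of $P$. The map $P\mapsto\mathbf 1-f(P^{\mathrm{op}})$ is a neutral coherent score map for $(m-k)$-approval. So we may assume $k\le m/2$. Lemmas 7 and 8 then leave only $m=4$, $k=2$.

In that case let the top pairs be $\{u,a\}$ and $\{u,b\}$, and let $v$ be the fourth candidate. Then $u\succ v$. Since $\{a,b\}$ and $\{u,v\}$ are not top pairs, $u$ is above one of $a,b$, and $v$ is below one of them. We may assume that $P$ is not an ordinal sum, so each holds for exactly one. Up to relabeling, two ballots remain.

- *$u\succ a\succ v$, with $b$ isolated.* By Lemma 3(a), $f_b(P)$ equals its value on the blank ballot, which is $1/2=\mu_b(P)$. By Lemma 2(a), this coordinate determines $f(P)$.
- *$u\succ a$, $u\succ v$, $b\succ v$.* Let $Q=\{u\succ a,\ b\succ v\}$. Its children $Q[ub]$ and $Q[bu]$ are ordinal sums, so $Q$ is correct by Lemma 2(b). The ballot $Q[vu]$ is a ranking, and $P=Q[uv]$. Apply Lemma 2(d). ∎

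### Proof of Theorem 3

Join two rankings by an *$i$-edge* if they differ by swapping positions $i,i+1$. The ends $\tau,\tau'$ of an edge are the completions of a ballot. Its value under $f$ is a mean of $s(\tau)$ and $s(\tau')$ with a unique positive ratio of weights, the *ratio* of the edge. Positive weights on rankings *respect* the edge if they have this ratio. A ballot $P$ is *flat* if some weights $w$ on $\Omega(P)$ respect all edges inside $\Omega(P)$.

**Step 1: if $P$ is flat, then $f(P)=\mathbb E_w[s]$.** This is immediate for at most two completions. For more, use induction and suppose that the difference $\varepsilon$ is nonzero. As in (2), every $\operatorname{Cov}_w(S,E_{ab})$ is a multiple of $\varepsilon$. Under Borda, $S_a=\sum_{b\ne a}E_{ab}$. So the covariance matrix of $S$ has rank at most one, and $S$ takes at most two values. This is a contradiction.

It remains to show that the blank ballot is flat. Uniqueness of $\mathsf M$ then follows from connectivity. By the Coxeter presentation of the symmetric group, all cycles of our graph are generated by *squares* of $i$-edges and $j$-edges with $j\ge i+2$, and *hexagons* of $i$-edges and $(i+1)$-edges. Each such cycle is the set of completions of a ballot, and it suffices to show that these ballots are flat.

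A ballot whose completions induce a path is always flat. Below, candidates that are not displayed keep fixed positions. A *representation* of $f(P)$ is a probability vector on $\Omega(P)$ with mean score $f(P)$.

**Step 2: squares with $j=i+2$.** Write the square as $abcd,bacd,abdc,badc$. The ballot $P=\{a\succ c,a\succ d,b\succ d\}$ has these four completions and $acbd$. Its splits on $a,b$ and on $c,d$ each give two paths. By Step 1 they yield representations $w,w'$ of $f(P)$. Both respect the edge from $acbd$ to $abcd$, and each edge of the square is respected by one of them.

The sum $s_a+s_b$ is constant on the square and smaller at $acbd$. So $w$ and $w'$ agree at $acbd$, and hence at $abcd$. The other three score vectors are affinely independent, so $w=w'$. The square is flat.

**Step 3: squares with $j\ge i+3$.** We use induction on $j-i$. Let $Q$ be such a square. Let positions $i,i+1,i+2$ range over $x_1=bac$, $x_2=abc$, $x_3=acb$, and let $z\in\{0,1\}$ record the order in positions $j,j+1$. The six pairs $(x_l,z)$ are the completions of a ballot $P$. Name the candidates so that $Q$ is the square on $x_1,x_2$. The square $Q'$ on $x_2,x_3$ is flat by induction.

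Call the edges that change $z$ *rungs*, and the others *horizontal*. Step 1 gives three representations of $f(P)$:

- Splitting on $z$ gives $w$, which respects all horizontal edges.
- Splitting on $a,b$ gives $w'$, which respects the rung at $x_1$ and all of $Q'$.
- Splitting on $b,c$, and then splitting $Q$ on $z$, gives $w''$. It respects the rung at $x_3$ and the horizontal edges of $Q$.

The mean score determines the marginals of $x$ and of $z$. So the difference of two representations equals $\delta_l$ at $(x_l,1)$ and $-\delta_l$ at $(x_l,0)$, where $\delta_1+\delta_2+\delta_3=0$.

Suppose that the horizontal edges of $Q$ have different ratios $\rho_0\ne\rho_1$. For $w-w''$ we get $\delta_2=\rho_0\delta_1=\rho_1\delta_1$, so $w=w''$. Then $w$ respects three edges of $Q'$, and is proportional to $w'$ there. The marginals agree, so $w-w'$ has $\delta_2=\delta_3=0$. Hence $w=w'$, and $Q$ is flat.

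We have shown that either $Q$ is flat or its two $i$-edges have equal ratios. The same argument with positions $j-1,j,j+1$ shows that either $Q$ is flat or its two $j$-edges have equal ratios. If both pairs of ratios are equal, $Q$ is flat as well.

**Step 4: hexagons.** Let the hexagon permute $a,b,c$. Since $m\ge4$, a fourth candidate $d$ is adjacent to this block. Reversing all orders if necessary, assume that $d$ follows it. Keep only these four coordinates, and shift their scores to $3,2,1,0$.

The ballot $P=\{a\succ d,b\succ d\}$ has eight completions: the hexagon, $abdc$ and $badc$. After deleting the edge from $cabd$ to $cbad$, the only cycle among them is a flat square. So some weights $w$ respect all other edges. Suppose that they do not respect the deleted edge, which instead requires multiplying $w(cabd)$ by some $\kappa\neq1$.

For a set $\Gamma$ of rankings write $V(\Gamma)=\sum_{\tau\in\Gamma}w(\tau)s(\tau)$. Put $A=V(\Omega(P[ab]))$ and $A'=V(\Omega(P[ba]))$. Both children are paths, so $f(P)=\alpha A+\alpha'A'$ for some $\alpha,\alpha'$.

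The child $P[ac]$ is flat with weights $w$, and $P[ca]$ is the path $cabd,cbad,bcad$. So for some $\gamma,\delta>0$,
$$f(P)=\gamma(A+A')+(\delta-\gamma)V(cbad,bcad)+(\delta\kappa-\gamma)V(cabd).$$
The last two vectors are linearly independent, and their coefficients are not both zero. Their combination is therefore a nonzero vector in the span of $A,A'$ with zero $d$-coordinate. It must be a multiple of
$$Y=A'_d\,A-A_d\,A',$$
where $A_d=w(abdc)>0$ and $A'_d=w(badc)>0$. Thus $Y$ is in the span of $V(cbad,bcad)$ and $V(cabd)$. The split on $b,c$ shows in the same way that $Y$ is in the span of $V(cabd,acbd)$ and $V(cbad)$.

Let $v_1,\dots,v_4$ be the score vectors of $acbd,cabd,cbad,bcad$. We have shown that
$$Y=\xi(v_3+gv_4)+\eta v_2=\xi'(v_2+g'v_1)+\eta'v_3,\qquad g,g'>0.$$
Up to scaling, the only linear relation among the $v_i$ is $v_1-2v_2+2v_3-v_4=0$. So for some $t$,
$$\xi g=\xi'g'=t,\qquad\eta=\xi'+2t,\qquad\eta'=\xi+2t.$$
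All four coefficients therefore have the same sign.

Let $\sigma(v)$ be the coordinate sum of $v$ divided by 6, so that $\sigma=1$ on score vectors. We have $s_a-s_b\le1$ on $v_2,v_3,v_4$, and $s_a-s_b\ge-1$ on $v_1,v_2,v_3$. The two expressions for $Y$ give $|Y_a-Y_b|\le|\sigma(Y)|$.

On the other hand, $s_a-s_b\ge1$ on $\Omega(P[ab])$ and $s_a-s_b\le-1$ on $\Omega(P[ba])$. Hence
$$Y_a-Y_b\ \ge\ A'_d\,\sigma(A)+A_d\,\sigma(A')\ >\ |\sigma(Y)|.$$
This contradiction shows that the hexagon is flat. ∎

### Proof of Corollary 1

By Theorem 1, $F$ is MEW. Computing $\mu(P)$ for a single ballot is #P-hard under plurality and veto [12]. Under Borda it amounts to computing average ranks, which is also #P-hard [5]. We compute $\mu(P)$ with an oracle for $F$, assuming $m\ge3$.

Take the $m$ cyclic shifts of a ranking in which $d$ immediately precedes $c$. They give all candidates equal scores. Swap $c$ and $d$ in a shift that places them at a drop. This transfers one point from $d$ to $c$. With binary multiplicities, such blocks realize any integer vector of sum zero, up to an additive constant.

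Add such blocks to $q$ copies of $P$, so that only $c$ and $d$ can win and $d$ receives $p$ more points from the blocks than $c$. The oracle then decides whether $\mu_c(P)-\mu_d(P)\ge p/q$. This difference has denominator at most $m!$, so binary search and rational reconstruction find it in polynomial time. The differences and the known coordinate sum determine $\mu(P)$. ∎
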